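# Clustering when Most Approximations Are Accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Gupta showed that if *every* $(1+\alpha)$-approximation to the $k$-median or $k$-means objective is $\epsilon$-close to a target clustering, then error $O(\epsilon/\alpha)$ can be reached in polynomial time. Their proof draws its structure from one deliberately constructed near-optimal clustering. We ask what remains if only *most* approximations are accurate.

We show that the price is a factor of $\Theta(\log n/\log\log n)$. Suppose that for each factor up to $1+\alpha$, at least an $e^{-\epsilon n}$ fraction of the approximations within that factor are $\epsilon$-close to the target. Then a deterministic polynomial-time algorithm has error $O\big(\frac{\epsilon}{\alpha}\cdot\frac{\log n}{\log\log n}\big)$, and error $O(\epsilon)$ is possible if the target clusters are large. Improving the first bound by more than a constant factor is NP-hard, even if all but an $e^{-\epsilon n}$ fraction of the approximations are accurate. The same tight factor governs how well one can compete with a sample from the Gibbs distribution over clusterings. We also determine how accurately the optimum can be found given only a bound on the *number* of near-optimal clusterings.

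Key Words and Phrases: Clustering, Approximation Stability, $k$-Median, $k$-Means, Gibbs Distribution.

## 1. INTRODUCTION

**Overview.** A clustering objective often stands in for a goal that cannot be measured, namely agreement with an unknown correct clustering. Balcan, Blum and Gupta [2013], henceforth BBG, call an instance $(c,\epsilon)$-*approximation-stable* if all $c$-approximations misplace less than an $\epsilon$ fraction of the points. They showed that this permits accurate clustering even when $c$-approximations are NP-hard to find.

A single inaccurate $c$-approximation violates their condition, even among exponentially many accurate ones. Yet an objective would be a good proxy for the target if a near-optimal clustering chosen at random were likely to be accurate. BBG compete with an oracle that returns the worst $c$-approximation. Can one compete with an oracle that returns a random one?

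Their argument does not answer this. It reassigns the points that are cheapest to move and applies stability to the resulting clustering, which may be very atypical. A random approximation prefers moves that can be made in many ways, and it can leave nearly all of the cheap moves unused.

**Problem setup and results.** Approximation-stability at $c$ implies the same at every $c'\le c$. We keep this feature and weaken the quantifier: an instance is *typically stable* if, for each $c'\le c$, a prescribed fraction of the $c'$-approximations are $\epsilon$-close to the target.

Write $c=1+\alpha$ with $\alpha\le1$, and let $\Lambda=(3+\ln(k/\epsilon))/\alpha$. For $k$-median and $k$-means we obtain error $O(\epsilon\Lambda/\log\Lambda)$ with arbitrary cluster sizes, even if the accurate fraction is exponentially small. For large clusters we obtain error $O(\epsilon)$. As in BBG, the algorithms run in polynomial time even when $k$, $1/\alpha$ and $1/\epsilon$ grow with $n$.

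The general bound exceeds that of BBG by a factor of $O(\log n/\log\log n)$, and we prove that this loss is necessary unless P = NP. The hardness holds for every constant $c>1$, including values for which $c$-approximations are easy to find. So while BBG show that accuracy can be easier than approximation, under typical stability it can also be harder.

Our method has two further consequences. It competes with the Gibbs distribution within the same tight factor, against all targets at once. It also shows that, up to factors of $\log n$ and $1/\alpha$, approximation-stability is a counting property: if there are few $(1+\alpha)$-approximations, then all $(1+\alpha/2)$-approximations are close to each other.

### 1.1 Related Work

**Work on approximation-stability.** Balcan, Röglin and Teng [2009] require stability only after outliers are removed. Awasthi, Blum and Sheffet [2010] give a PTAS when deleting any optimal center is expensive, as happens in stable instances with large clusters. Cohen-Addad and Schwiegelshohn [2017] obtain a PTAS in this setting by local search. Meilă and Zhang [2021] certify on a given data set that all low-cost clusterings are close to a given one. Ben-David [2015] argues that the known stability conditions are very demanding. We know of no earlier guarantee or lower bound under a hypothesis on the proportion of accurate approximations.

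**Work on approximation algorithms.** Both objectives have constant-factor approximations [Arya et al. 2004; Ahmadian et al. 2017]. For $k$-median, recent preprints go below 2 [Buhai et al. 2026] and report the optimal factor $1+2/e+\delta$ [OpenAI 2026]. Such guarantees do not say that the solution returned is typical.

**Work on distributions over clusterings.** Gibbs distributions underlie deterministic annealing [Rose et al. 1990] and generalized Bayesian clustering [Rigon et al. 2023]. Buhmann [2010] uses the sizes of sets of near-optimal clusterings for model validation. Our concern is the accuracy attainable in polynomial time.

**Techniques from earlier work.** Our two algorithmic steps, greedy removal of neighborhoods and reclustering by median distance, are those of BBG. What is new is the scale at which they are run and the proof that the data are separated at that scale. That proof uses the switching method of combinatorial enumeration (see, e.g., [McKay and Wormald 1990]), and Lemma 3.1 is a counting analogue of BBG's reassignment lemma. Our hardness construction contains the usual reduction from covering to clustering [Guha and Khuller 1999]. It also lets distant components compete for centers, as in Theorem A.1 of BBG.

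## 2. DEFINITIONS, PRELIMINARIES & FORMAL STATEMENT OF MAIN RESULTS

The input is a set $S$ of $n$ points in a finite or Euclidean metric space $(X,d)$, and an integer $k\le n$. As in BBG, distinct points may be at distance zero. A *clustering* is a partition of $S$ into $k$ clusters, some of which may be empty. Renaming the clusters does not change the clustering.

### 2.1 The Objective Functions

Let $z=1$ for $k$-median and $z=2$ for $k$-means, and put
$$\Phi(\mathcal C)=\sum_i\min_{c_i\in X}\sum_{x\in C_i}d(x,c_i)^z .$$
All results hold for both values of $z$. We assume that the minimum cost $\mathrm{OPT}$ is positive, and write $\mathcal A(c)$ for the set of clusterings of cost at most $c\cdot\mathrm{OPT}$. A constant-factor approximation algorithm gives us a value $\widehat{\mathrm{OPT}}$ with $\Omega(\mathrm{OPT})\le\widehat{\mathrm{OPT}}\le\mathrm{OPT}$.

For every clustering, fix optimal centers $c_i$ for its nonempty clusters. The *gap* of a point $x\in C_i$ is
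$$\min_{j\ne i,\ C_j\neq\emptyset}\ d(x,c_j)^z-d(x,c_i)^z .$$
It may be negative, and it is infinite if there is no such $j$.

### 2.2 Distance between Clusterings

Let $\mathrm{err}(\mathcal C,\mathcal C')=\min_\sigma\sum_i|C_i\setminus C'_{\sigma(i)}|$, where $\sigma$ ranges over the permutations of $[k]$. This is the least number of points whose removal makes the two partitions equal, and it is a metric. Let $\mathrm{dist}=\mathrm{err}/n$. Two clusterings are *$\epsilon$-close* if $\mathrm{dist}<\epsilon$.

For an integer $1\le m\le n$, the number of clusterings within $m$ points of a given one is at most
$$\sum_{i\le m}\binom ni k^i\le (enk/m)^m. \tag{1}$$

### 2.3 Typical Stability

**Definition 1.** An instance is *$(c,\epsilon,p)$-typically stable* with respect to a target $\mathcal C_T$ if, for every $c'\in[1,c]$, at least a $p$ fraction of the clusterings in $\mathcal A(c')$ are $\epsilon$-close to $\mathcal C_T$.

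The case $p=1$ is exactly $(c,\epsilon)$-approximation-stability. Section 5 treats the variant that constrains only $\mathcal A(c)$ and the optimum.

Our algorithms for stable instances receive $\alpha=c-1$ and $\epsilon$. For these results we assume that $\epsilon\le\alpha\le1$ and that $m=\epsilon n$ is a positive integer. We set
$$L=3+\ln(k/\epsilon),\qquad \Lambda=L/\alpha .$$

### 2.4 Intuition and Challenges

The following picture is informal and is not used in the proofs. By (1), a typically stable instance has at most $e^{mL}$ near-optimal clusterings. Spending $\alpha\,\mathrm{OPT}$ therefore buys at most $mL$ units of entropy, a rate of at most $\beta=mL/(\alpha\,\mathrm{OPT})$ per unit of cost. At this rate, a random approximation should misplace a point of gap $t/\beta$ with probability about $e^{-t}$. So about $me^t$ points at most can have such a small gap. Also, only $O(m\Lambda/t)$ points can pay $\Omega(t/\beta)$ to reach their own center. All other points are easy to cluster, and $t=\frac12\ln\Lambda$ gives the stated error.

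Two things make this picture inexact. The points of a random approximation are dependent, because they share a budget and determine the centers. In addition, clusters have no names, so different reassignments can give the same clustering. Losing a factor of $k$ for each moved point would cost us the $\log\log n$.

### 2.5 Main results and organization of this paper

The algorithms appear in Sections 3–5 and the lower bounds in Section 6. The main statements are the following.

**Theorem 3.4 (Large Clusters).** *There is an absolute constant $c_0$ for which the following holds. If the instance is $(1+\alpha,\epsilon,e^{-\epsilon n})$-typically stable and all $k$ target clusters have at least $c_0\Lambda^z\epsilon n$ points, then a clustering $O(\epsilon)$-close to $\mathcal C_T$ can be found in polynomial time.*

**Theorem 3.5 (General Case).** *If the instance is $(1+\alpha,\epsilon,e^{-\epsilon n})$-typically stable, then in polynomial time one can find a clustering whose distance from $\mathcal C_T$ is*
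$$O\Big(\frac{\epsilon\Lambda}{\ln\Lambda}\Big)\le O\Big(\frac\epsilon\alpha\cdot\frac{\ln n}{\ln\ln n}\Big).$$

**Theorem 6.3 (Hardness).** *There is an absolute constant $\kappa>0$ such that, for every fixed $\alpha>0$, it is NP-hard to come within distance $\kappa\,\frac\epsilon\alpha\cdot\frac{\ln n}{\ln\ln n}$ of the target on $(1+\alpha,\epsilon,1-e^{-\epsilon n})$-typically stable instances. In fact, distance $1/5$ is NP-hard to reach on such instances with $\epsilon=O(\alpha\ln\ln n/\ln n)$.*

Theorem 4.1 treats the Gibbs distribution, and Theorem 5.1 treats instances with few near-optimal clusterings. Theorem 6.4 shows that both are tight.

## 3. THE K-MEDIAN AND K-MEANS PROBLEMS

### 3.1 Implications of typical stability

Points of small gap can be moved cheaply. The first lemma says that if we start near a fixed clustering, different choices of moves seldom give the same result. Its bound on coincidences depends on neither $k$ nor $n$.

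**Lemma 3.1 (Switching Lemma).** *Let $m\ge0$ and $1\le q\le a$ be integers, let $g>0$, and let $\mathcal T$ be a clustering. Let $\mathcal F$ be a family of clusterings $\mathcal C$, each having $\mathrm{err}(\mathcal C,\mathcal T)\le m$ and at least $3m+5a$ points of gap less than $g$. Then each $\mathcal C\in\mathcal F$ can be given a list of at least $(a/q)^q$ clusterings of cost at most $\Phi(\mathcal C)+qg$, so that no clustering occurs more than $16^{m+q}$ times in all the lists together.*

*Proof.* See Appendix A. □

**Lemma 3.2.** *Suppose that the instance is $(1+\alpha,\epsilon,e^{-m})$-typically stable. For every integer $J\ge1$, some $\mathcal C\in\mathcal A(1+\alpha)$ is $\epsilon$-close to $\mathcal C_T$ and has at most $4000\,me^{L/J}$ points of gap less than $g=\alpha\,\mathrm{OPT}/(Jm)$.*

*Proof.* Let $\mathcal A_j=\mathcal A(1+j\alpha/J)$. We have $|\mathcal A_0|\ge1$. Stability and (1) give $|\mathcal A_J|\le e^m(ek/\epsilon)^m\le e^{mL}$. Hence some $j<J$ satisfies
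$$|\mathcal A_{j+1}|\le e^{mL/J}|\mathcal A_j| .$$
Let $\mathcal F$ consist of the members of $\mathcal A_j$ that are $\epsilon$-close to $\mathcal C_T$, so that $|\mathcal F|\ge e^{-m}|\mathcal A_j|$. Put $a=\lceil700\,me^{L/J}\rceil$.

Suppose that every member of $\mathcal F$ has at least $3m+5a$ points of gap less than $g$. Apply Lemma 3.1 with $q=m$. Every listed clustering lies in $\mathcal A_{j+1}$. Since $256e<700$,
$$|\mathcal A_{j+1}|\ \ge\ |\mathcal F|\Big(\frac a{256m}\Big)^m\ >\ e^{mL/J}|\mathcal A_j| ,$$
a contradiction. So some member has fewer than $3m+5a\le4000\,me^{L/J}$ such points. □

We now pass from large gaps to a clustering, using the greedy step of BBG's Algorithm 3. The analysis is essentially theirs, and we include it for completeness.

> **Algorithm 1: Greedy($\tau$)**
>
> **Step 1:** While points remain, choose a remaining point $v$ with the most remaining points at distance less than $2\tau$. Remove these points, including $v$, as one group.
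>
> **Step 2:** Output the $k$ largest groups (all groups, if there are fewer), adding the other points to any of them.

**Lemma 3.3.** *Let $\mathcal C$ have at most $a$ points of gap less than $g$. Let $\tau>0$ satisfy $(5\tau)^z\le g$, and put $b=a+\Phi(\mathcal C)/\tau^z$. Then there is a set of at least $n-4b$ points, each within $\tau$ of its center in $\mathcal C$, on which Greedy($\tau$) and $\mathcal C$ induce the same partition.*

*Proof.* Call $x\in C_i$ *good* if its gap is at least $g$ and $d(x,c_i)<\tau$, and *bad* otherwise. At most $b$ points are bad. Let $Y_i$ be the set of good points of $C_i$. Two points of $Y_i$ are at distance less than $2\tau$. A good point is at distance at least $5\tau$ from every other center, so points of different sets $Y_i$ are more than $4\tau$ apart. Thus no group meets two of these sets.

For nonempty $Y_i$, let $G_i$ be the first group that meets it. All of $Y_i$ was present when $G_i$ was chosen, so $|G_i|\ge|Y_i|$. Hence $|Y_i\setminus G_i|\le|G_i\setminus Y_i|$. The sets $G_i\setminus Y_i$ are disjoint and consist of bad points, so $\sum_i|Y_i\cap G_i|\ge n-2b$. The $k$ largest groups therefore also cover at least $n-2b$ points. Take the points of $\bigcup_i(Y_i\cap G_i)$ that lie in these groups. □

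### 3.2 An Algorithm for Large Clusters

> **Algorithm 2: Large Clusters**
>
> **Step 1:** Set $J=\lceil L\rceil$ and $\tau=\frac{\alpha}{25J}\big(2\widehat{\mathrm{OPT}}/m\big)^{1/z}$. Let $\mathcal C'$ be the output of Greedy($\tau$).
>
> **Step 2:** Assign every $x$ to an index $i$ that minimizes the median of the distances from $x$ to the points of $C'_i$.

*Proof of Theorem 3.4.* Take $\mathcal C$ and $g$ from Lemma 3.2. Then $\Phi(\mathcal C)\le2\,\mathrm{OPT}$, and only $O(m)$ points have gap less than $g$. Let $R=(2\,\mathrm{OPT}/m)^{1/z}$, so that $g=\frac{\alpha}{2J}R^z\ge(5\tau)^z$.

Call $x\in C_i$ *clear* if its gap is at least $g$ and $d(x,c_i)\le R$. All but $O(m)$ points are clear. The function $s\mapsto(s^z+g)^{1/z}-s$ is nonincreasing, and $(1+y)^{1/z}\ge1+2y/5$ for $y\in[0,1]$. So a clear point $x\in C_i$ satisfies, for all $j\ne i$,
$$d(x,c_j)-d(x,c_i)\ \ge\ (R^z+g)^{1/z}-R\ \ge\ \frac{\alpha R}{5J}\ \ge\ 5\tau . \tag{2}$$

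Lemma 3.3 applies with $b=O(m\Lambda^z)$. For large enough $c_0$, every target cluster has more than $8b+m$ points, so every $C_i$ has more than $8b$. After renumbering, each $C'_i$ then contains more than $4b$ points within $\tau$ of $c_i$, and at most $4b$ other points. The median distance from any $x$ to $C'_i$ therefore differs from $d(x,c_i)$ by at most $\tau$.

By (2), Step 2 agrees with $\mathcal C$ on all clear points. Since $\mathrm{err}(\mathcal C,\mathcal C_T)<m$, the output misplaces $O(m)$ points. □

### 3.3 An Algorithm for the General Case

Without large clusters we cannot repair the points that are far from their centers. We therefore use a larger radius, which leaves fewer of them.

> **Algorithm 3: General Case**
>
> **Step 1:** Set $J=\lceil 2L/\ln\Lambda\rceil$, and define $\tau$ by $(5\tau)^z=\alpha\,\widehat{\mathrm{OPT}}/(Jm)$.
>
> **Step 2:** Output Greedy($\tau$).

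*Proof of Theorem 3.5.* Since $\epsilon\le\alpha$, we have $\ln\Lambda\le2L$, and hence $J\le4L/\ln\Lambda$. Also $e^{L/J}\le\sqrt\Lambda$. Apply Lemma 3.3 to the clustering given by Lemma 3.2. The number of points on which the output differs from $\mathcal C_T$ is at most
$$m+4\Big(4000\,m\sqrt\Lambda+\frac{2\,\mathrm{OPT}}{\tau^z}\Big)=O\Big(m\sqrt\Lambda+\frac{mJ}\alpha\Big)=O\Big(\frac{m\Lambda}{\ln\Lambda}\Big).$$
Finally, $\Lambda/\ln\Lambda\le L/(\alpha\ln L)$ and $3\le L\le3+2\ln n$. □

## 4. THE GIBBS DISTRIBUTION

Another way to choose a good clustering at random is to draw it from the Gibbs distribution $\mu(\mathcal C)\propto e^{-\beta\Phi(\mathcal C)}$, for a given $\beta>0$. Call $\mu$ *$\alpha$-warm* if a sample has cost at least $(1+\alpha)\mathrm{OPT}$ with probability at least $1/2$. This plays the role of the condition $c>1$: as $\beta\to\infty$, sampling becomes exact optimization. The next theorem needs no stability assumption, and its algorithm is not told $\alpha$.

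**Theorem 4.1.** *Let $n\ge16$, and let $\widehat{\mathcal C}$ be the output of Greedy($\tau$) with $(5\tau)^z=(\ln\ln n)/(2\beta)$. If $\mu$ is $\alpha$-warm for some $\alpha\in(0,1]$, then every clustering $\mathcal T$ satisfies*
$$\mathrm{dist}(\widehat{\mathcal C},\mathcal T)\le O\Big(\frac{\ln n}{\alpha\ln\ln n}\Big)\cdot\mathbb E_{\mathcal C\sim\mu}\,\mathrm{dist}(\mathcal C,\mathcal T).$$

*Proof.* Fix $\mathcal T$ and let $\bar e=\mathbb E\,\mathrm{err}(\mathcal C,\mathcal T)$. An optimal clustering is a mode of $\mu$, and by warmth its probability is at most $1/2$. Hence $\mu(\mathcal T)\le1/2$ and $\bar e\ge1/2$. In this proof let $m=\lceil4\bar e\rceil\le6\bar e$. We may assume that $m\le n$.

With probability at least $1/4$, a sample has both $\mathrm{err}(\mathcal C,\mathcal T)\le m$ and $\Phi(\mathcal C)\ge(1+\alpha)\mathrm{OPT}$. By (1) there are at most $e^{m\ell}$ such clusterings, where $\ell=1+2\ln n$. Each has $\mu(\mathcal C)\le e^{-\beta(\Phi(\mathcal C)-\mathrm{OPT})}$. So those with $\beta(\Phi(\mathcal C)-\mathrm{OPT})>m\ell+3$ have total probability below $1/8$. The others form a family $\mathcal F$ with $\mu(\mathcal F)\ge1/8$, whose members satisfy
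$$\beta\,\Phi(\mathcal C)\le(1+1/\alpha)(m\ell+3)=O(m\ln n/\alpha).$$

Put $t=\frac12\ln\ln n$, $g=t/\beta$ and $a=\lceil2049\,me^t\rceil$. If every member of $\mathcal F$ had at least $3m+5a$ points of gap less than $g$, we could apply Lemma 3.1 with $q=m$. Summing $\mu$ over all the lists would give
$$256^m\ \ge\ \mu(\mathcal F)\,(a/m)^me^{-tm}\ \ge\ 2049^m/8,$$
which is false. So some $\mathcal C\in\mathcal F$ has only $O(me^t)$ such points. By Lemma 3.3,
$$\mathrm{err}(\widehat{\mathcal C},\mathcal T)\le m+O\Big(me^t+\frac{\beta\,\Phi(\mathcal C)}t\Big)=O\Big(\frac{m\ln n}{\alpha\ln\ln n}\Big).\qquad\square$$

If $\mu$ is read as a posterior, the triangle inequality shows that the posterior expected error of $\widehat{\mathcal C}$ is within the same factor of the least possible.

## 5. RELATIONSHIP TO APPROXIMATION-STABILITY

By (1), an approximation-stable instance has few near-optimal clusterings. The Switching Lemma gives a converse.

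**Theorem 5.1.** *Given $\alpha\in(0,1]$ and $H$ with $|\mathcal A(1+\alpha)|\le e^H$, one can find in polynomial time a clustering that differs from every member of $\mathcal A(1+\alpha/2)$ on at most*
$$O\Big(\frac1\alpha+\frac{H}{\alpha\ln(2/\alpha)}\Big)$$
*points.*

*Proof.* Let $q=\lfloor H/\ln(2/\alpha)\rfloor+1$, $a=\lceil32q/\alpha\rceil$ and $g=\alpha\,\mathrm{OPT}/(2q)$. Suppose that some $\mathcal C\in\mathcal A(1+\alpha/2)$ has at least $5a$ points of gap less than $g$. Apply Lemma 3.1 with $\mathcal F=\{\mathcal C\}$, $\mathcal T=\mathcal C$ and $m=0$. It gives
$$|\mathcal A(1+\alpha)|\ge\Big(\frac a{16q}\Big)^q\ge(2/\alpha)^q>e^H,$$
a contradiction. Now run Greedy($\tau$) with $(5\tau)^z=\alpha\,\widehat{\mathrm{OPT}}/(2q)$. Lemma 3.3 applies to every $\mathcal C\in\mathcal A(1+\alpha/2)$ with $b=O(q/\alpha)$. □

**Corollary 5.2.** *Suppose that some optimal clustering, and at least an $e^{-\epsilon n}$ fraction of $\mathcal A(1+\alpha)$, are $\epsilon$-close to $\mathcal C_T$. Then the instance is $(1+\alpha/2,\,O(\epsilon\Lambda))$-approximation-stable, and error $O(\epsilon\Lambda)$ can be reached in polynomial time.*

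*Proof.* By (1) we may take $H=mL$ in Theorem 5.1. Its output is then $O(\epsilon\Lambda)$-close to all of $\mathcal A(1+\alpha/2)$. This set contains the given optimal clustering, so both claims follow from the triangle inequality. □

## 6. HARDNESS RESULTS

Our instances have three parts. A small graph component determines how many centers are left over. These centers decide whether many pairs of heavy sites are split or merged, and the pairs hold almost all the points. The third part is a *reservoir*, a small set of points that can each move to many clusters. We show that almost all approximations spend their slack in the reservoir and leave the pairs nearly intact.

### 6.1 The construction

There is a constant $\eta\in(0,1)$ for which the following problem is NP-hard. Given a graph with $N$ edges and maximum degree at most 6, and an integer $k_0\le N$, distinguish between these cases:

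- **Yes:** the minimum vertex cover has size exactly $k_0$.
- **No:** every vertex cover has more than $k_0+\eta N$ vertices.

To see this, start from 3SAT with five occurrences per variable. There it is NP-hard to distinguish satisfiable formulas from those in which a constant fraction of the clauses must fail [Feige 1998]. Apply the textbook reduction, with an edge for each variable, a triangle for each clause, and an edge from each triangle vertex to its literal. Let $k_0$ be the number of variables plus twice the number of clauses. Every cover has at least $k_0$ vertices, and satisfiable formulas attain this. A cover of size $k_0+t$ yields an assignment that violates at most $5t$ clauses.

Fix $\alpha>0$. Throughout, $N$ is sufficiently large in terms of $\alpha$. Set
$$P=\lfloor\eta N\rfloor,\qquad \rho=\Big\lfloor\frac{\eta\ln N}{6000\,\alpha\ln\ln N}\Big\rfloor,\qquad K=\lceil P/\rho\rceil,\qquad k=k_0+2P+K\le4N,$$
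$$D=N^2,\qquad W=(2^z-1)ND^z,\qquad w=KW,\qquad V=5NW .$$
Let $\gamma$ be the least $z$-th power of an integer that is at least $4\alpha V/w$. Then $\gamma\to\infty$ and $\gamma\le16\alpha V/w\le160\alpha\rho/\eta$. Since $\ln K\ge\frac12\ln N$ and $\ln\rho\le2\ln\ln N$, we get
$$K^{1/\gamma}\ge\rho^8. \tag{3}$$

The instance has the following components. A *site* is a set of $W$ data points at mutual distance zero.

- **The graph component** has $2N$ data points for each edge, and one point of $X\setminus S$ for each vertex. An edge's points are at distance $D$ from its two endpoints. All other distances in this component are $2D$.
- **Each of $P$ pair components** consists of two sites at distance 1.
- **The reservoir** consists of $K$ sites at mutual distance $\gamma^{1/z}$. It has $w$ points.

Thus $n=2N^2+2PW+w=(2+o(1))PW$, and $N\le n\le N^7$. Different components are at distance $\lceil(1+\alpha)V\rceil+n^2$. Call a clustering *proper* if none of its clusters meets two components.

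Let $f(j)$ be the least number of edges left uncovered by at most $j$ vertices, and let $B=2N^2D^z\le2NW$. An uncovered edge costs $2W$ more than a covered one. So the graph component can be clustered with $j\ge1$ centers at cost at most $B+2Wf(j)$. A center placed on a data point saves at most $(2D)^z$. So with $j\le 4N$ centers the component costs at least
$$B+2Wf(j)-16W. \tag{4}$$

The target $\mathcal C_T$ has one cluster for each reservoir site. Its other clusters depend on the case.

- **Yes:** each site of each pair is a cluster, and the graph component is clustered by a minimum cover. Put $V_T=B$.
- **No:** each pair is one cluster, and the graph component is clustered by the best $k_0+P$ vertices. Put $V_T=B+2Wf(k_0+P)+PW$.

In both cases $\mathrm{OPT}\le\Phi(\mathcal C_T)\le V_T\le V$. In particular, every $(1+\alpha)$-approximation is proper.

### 6.2 Properties of the construction

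Consider a proper clustering with its optimal centers. Its reservoir cost is $\gamma u$, where $u$ is the number of reservoir points assigned to a center at another site. Suppose that pair $i$ has $j_i$ clusters and cost $v_i$. Define its *defect* by
$$r_i=\begin{cases}v_i+(j_i-2)W/2&\text{in the Yes case,}\\ v_i-W+3(j_i-1)W/2&\text{in the No case,}\end{cases}$$
and let $r=\sum_i r_i$.

In the Yes case, call a pair *regular* if it has exactly one center at each site. Then $r_i=v_i$ is the number of its misplaced points. In the No case, call a pair regular if $j_i=1$. Then $r_i=0$ and the pair agrees with the target. Every irregular pair satisfies
$$r_i\ge\max\{W/2,\ j_iW/6\}. \tag{5}$$
In the Yes case this follows from $v_i=W$ when $j_i\le2$, and from $v_i\ge0$ when $j_i\ge3$. In the No case it follows from $v_i\ge0$ and $j_i\ge2$.

**Lemma 6.1.** *Every proper clustering $\mathcal C$ satisfies*

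*(a) $\mathrm{err}(\mathcal C,\mathcal C_T)\le2N^2+w+4r\le2w+4r$;*

*(b) $\Phi(\mathcal C)\ge V_T+\gamma u+r-12w-16W\ge V_T+\gamma u+r-13w$.*

*Proof.* For (a), remove the graph component, the reservoir, the misplaced points of regular pairs, and all irregular pairs. By (5), an irregular pair has $2W\le4r_i$ points.

For (b), let $j$ be the number of clusters in the graph component.

In the Yes case put $y=\sum_i(j_i-2)$, so that $j\le k_0+K-y$. The minimum cover has size $k_0$, so $f(j)\ge\max\{0,k_0-j\}\ge(y-K)/4$. The pairs cost $r-yW/2$. Adding (4) and the reservoir cost gives the claim.

In the No case put $y=\sum_i(j_i-1)\ge0$, so that $j\le k_0+P+K-y$. The function $f$ drops by at least 1 at each step up to $k_0+P$, since it is positive there. It never drops by more than 6 in one step. Hence $f(j)\ge f(k_0+P)+y-6K$. The pairs cost $r+PW-3yW/2$. Adding (4) and the reservoir cost again gives the claim. □

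**Lemma 6.2.** *At most $K^u\rho^{5w+2r}$ proper clusterings have given values of $u$ and $r$. At most $\rho^w$ pairs $(u,r)$ occur.*

*Proof.* Both $u$ and $2r$ are nonnegative integers bounded by a polynomial in $N$, which gives the second claim. For the first, we specify the list of centers and then assign the points.

*Centers and graph component.* There are at most $(|X|+1)^k k^{2N^2}\le e^W$ choices. The list of centers determines every $j_i$ and which pairs are regular.

*Pairs.* By (5) and $\ln j\le j/2$, the irregular pairs have at most $\prod j_i^{2W}\le e^{6r}$ assignments. The regular pairs are described by a set of at most $r$ misplaced points. For every $\theta\ge1$, the number of such sets is at most $\theta^r(1+1/\theta)^{2PW}$. So the number of choices for all the pairs is at most
$$(e^6\theta)^r\,e^{2PW/\theta}. \tag{6}$$
For $\theta=\rho$ this is at most $\rho^{2r}e^{2w}$.

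*Reservoir.* There are at most $2^wk^u$ ways to choose and assign the $u$ points that leave their sites. If site $s$ has $h_s$ centers, the other points have at most $\prod_s(1+h_s)^W\le(1+k/K)^w$ assignments, by the AM–GM inequality. Since $1+k/K\le\rho^2$ and $u\le w$, this gives at most $K^u2^w\rho^{4w}$ choices.

Multiplying the three bounds proves the lemma. □

### 6.3 The lower bounds

*Proof of Theorem 6.3.* Let $\epsilon=122w/n$. Then $\epsilon=O(1/\rho)=O(\alpha\ln\ln n/\ln n)$, with an absolute constant. By Lemma 6.1(a), a proper clustering with $r<30w$ is $\epsilon$-close to $\mathcal C_T$.

Fix $c'\in[1,1+\alpha]$, and write $c'\,\mathrm{OPT}=V_T+s$. Then $s\le\alpha V$. If $s<0$, Lemma 6.1(b) shows that every member of $\mathcal A(c')$ has $r<13w$, so all of them are $\epsilon$-close.

Suppose that $s\ge0$. Choose $\lfloor s/\gamma\rfloor\le w/4$ reservoir points, leaving at least one point unchosen at each site. Starting from $\mathcal C_T$, distribute the chosen points among the $K$ reservoir clusters in every possible way. The resulting clusterings are distinct and cost at most $V_T+s$. Hence
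$$|\mathcal A(c')|\ge K^{s/\gamma-1}.$$
By Lemma 6.1(b), every member of $\mathcal A(c')$ has $\gamma u\le s-(r-13w)$. So by (3) and Lemma 6.2, a class $(u,r)$ with $r\ge30w$ makes up a fraction of $\mathcal A(c')$ that is at most
$$K\,\rho^{5w+2r-8(r-13w)}\le K\rho^{-71w}.$$
All these classes together make up at most $K\rho^{-70w}\le e^{-\epsilon n}$. The instance is therefore $(1+\alpha,\epsilon,1-e^{-\epsilon n})$-typically stable in both cases.

On the points of the pairs, the Yes and No targets are two known partitions that differ on $PW$ points. Since $n/5<PW/2$, a clustering within distance $1/5$ of $\mathcal C_T$ is, on these points, strictly nearer to the correct partition. It therefore decides the vertex cover problem. For a small absolute constant $\kappa$ we have $\kappa\,\frac\epsilon\alpha\cdot\frac{\ln n}{\ln\ln n}\le\frac15$, which completes the proof. □

Any two valid targets for one of these instances are $2\epsilon$-close, because some approximation is $\epsilon$-close to both. So the input essentially determines the target, and the difficulty is computational.

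**Theorem 6.4.** *There is an absolute constant $\kappa'>0$ such that, for every fixed $\alpha\in(0,1]$, the following tasks are NP-hard:*

*(a) achieving the guarantee of Theorem 4.1 with the factor $\kappa'\ln n/(\alpha\ln\ln n)$;*

*(b) given $H$ with $|\mathcal A(1+\alpha)|\le e^H$, coming within $\kappa'H/(\alpha\ln(2/\alpha))$ points of an optimal clustering.*

*Proof.* (a) Use the same instance with $\beta=(\ln K)/(2\gamma)$. Then $e^\beta\ge\rho^4$ by (3). Improper clusterings have total probability at most $k^ne^{-\beta n^2}=o(1/n)$.

Redistributing $w-K$ reservoir points as above shows that the normalizing constant of $\mu$ is at least
$$K^{w-K}e^{-\beta(V_T+\gamma w)}=K^{w/2-K}e^{-\beta V_T}.$$
Since $K^K\le\rho^w$, Lemmas 6.1 and 6.2 bound the probability of the class $(u,r)$ by
$$K^{(u-w)/2}\,\rho^{6w+2r}\,e^{-\beta(r-13w)} .$$
For $r\ge30w$ this is at most $\rho^{58w-2r}\le\rho^{-2w}$. These classes have total probability at most $\rho^{-w}$, so $\mathbb E\,\mathrm{dist}(\mathcal C,\mathcal C_T)\le2\epsilon$.

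The classes with $r<30w$ and $u<w/2$ have total probability at most $K^{-w/4+13w/(2\gamma)}\rho^{67w}=o(1)$. So with probability $1-o(1)$, a sample is proper and has $u\ge w/2$. Its cost is then at least
$$\mathrm{OPT}+\gamma w/2-13w\ \ge\ \mathrm{OPT}+\gamma w/4\ \ge\ (1+\alpha)\mathrm{OPT}.$$
Thus $\mu$ is $\alpha$-warm. For small $\kappa'$, the guarantee in (a) would give a clustering within distance $1/5$ of $\mathcal C_T$.

(b) Omit the reservoir, so that $K=w=u=0$. The first inequality in each part of Lemma 6.1 still holds, with the same proof. Hence every $(1+\alpha)$-approximation has $r\le\alpha V+16W\le6\alpha NW$. Count as in Lemma 6.2, using (6) with $\theta=2/\alpha$. This shows that we may take $H=c_1\alpha NW\ln(2/\alpha)$ for an absolute constant $c_1$.

Every optimal clustering has $r\le16W$, and so is within $65W$ points of $\mathcal C_T$. Coming within $PW/3=\Omega\big(H/(\alpha\ln(2/\alpha))\big)$ points of one therefore decides the vertex cover problem. □

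## 7. CONCLUSIONS AND OPEN QUESTIONS

### 7.1 Discussion

The guarantee of BBG does not depend on the accuracy of every near-optimal clustering. An exponentially small accurate fraction suffices. Moreover, as a function of $n$, the optimal loss has the same order for every fraction between $e^{-\epsilon n}$ and $1-e^{-\epsilon n}$. The loss arises because a few points with many choices can absorb the slack of a random approximation. They thereby hide a larger set of points whose correct clustering is hard to determine.

### 7.2 Open questions

We have not treated the min-sum objective, where the cost of a move depends on cluster sizes. We also leave open whether the cluster sizes required in Theorem 3.4 are necessary, and whether the error in Corollary 5.2 is optimal under its weaker hypothesis. Finally, our algorithms apply in Euclidean space, but our hard instances use a general metric. Is the factor $\log n/\log\log n$ also necessary for Euclidean $k$-means?

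## A. PROOF OF THE SWITCHING LEMMA

*Proof of Lemma 3.1.* We first choose the points to move, and then show that the moves can be undone with little information.

**Choosing the movable points.** Fix $\mathcal C\in\mathcal F$. Number its clusters so that at most $m$ points lie outside the sets $C_i\cap T_i$. Call these sets *cores*, and call the points outside them *strays*. For each point $x$ of gap less than $g$, let $\nu(x)$ be the index of a nonempty cluster, other than its own, that attains the gap.

Among these points, discard the strays. Also discard any point that forms a whole core $C_i\cap T_i$ such that $C_i$ or $T_i$ contains a stray. Each stray affects at most two indices, so at most $3m$ points are discarded in all. At least $5a$ remain, and one of two cases holds.

1. At least $2a$ of them lie in cores of size at least 2. From each such core we can select at least half of its remaining points without selecting the whole core. Let $A$ consist of $a$ selected points.
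2. At least $3a$ of them are points $x$ with $C_i=T_i=\{x\}$ for some $i$. On these points, draw an arc from $x$ to $y$ if $C_{\nu(x)}=\{y\}$. This graph has no loops and has outdegree at most 1, so it is 3-colorable. Let $A$ be an independent set of size $a$.

In both cases, every $x\in A$ lies in a core $C_i\cap T_i$ and has the following two properties.

- (P1) Either this core contains a point outside $A$, or $C_i=T_i=\{x\}$.
- (P2) The cluster $C_{\nu(x)}$ contains a point outside $A$.

**The lists.** For each $Q\subseteq A$ of size $q$, move every $x\in Q$ to cluster $\nu(x)$, and put the result on the list of $\mathcal C$. The list has $\binom aq\ge(a/q)^q$ entries. Keeping the old centers shows that each entry costs at most $\Phi(\mathcal C)+qg$.

**Counting coincidences.** Fix a clustering $\mathcal C'$, without names for its clusters. A *cell* is a nonempty intersection of a cluster of $\mathcal C'$ with a cluster of $\mathcal T$. A cell is *trivial* if it equals both clusters. These notions depend only on $\mathcal C'$ and $\mathcal T$.

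Suppose that $(\mathcal C,Q)$ produces $\mathcal C'$. The nonempty sets $(C_i\cap T_i)\setminus Q$ are cells, which we call *core cells*. The other cells consist of strays and points of $Q$, so together they contain at most $m+q$ points.

Each cluster of $\mathcal C'$ or of $\mathcal T$ contains at most one core cell. A nontrivial core cell therefore shares a cluster with a non-core cell. Each non-core cell shares a cluster with at most two core cells. So there are at most $3(m+q)$ nontrivial cells.

Now consider $x\in Q\cap T_i$. If $T_i=\{x\}$, then $C_i=\{x\}$ by (P1), and the cell of $x$ is nontrivial by (P2). Otherwise (P1) shows that $T_i$ contains a core cell, and this cell does not contain $x$. Then both that core cell and the cell of $x$ are nontrivial.

We can therefore recover $(\mathcal C,Q)$ from $\mathcal C'$ and two pieces of information:

1. which nontrivial cells are core cells, for which there are at most $8^{m+q}$ possibilities;
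2. which of the at most $m+q$ points in the other nontrivial cells belong to $Q$, for which there are at most $2^{m+q}$ possibilities.

Indeed, a point $x\in Q$ whose cluster in $\mathcal T$ is $\{x\}$ is restored as a singleton. Any other $x\in Q\cap T_i$ is returned to the cluster of $\mathcal C'$ that contains the core cell of $T_i$. Hence at most $16^{m+q}$ pairs $(\mathcal C,Q)$ produce $\mathcal C'$. □
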